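# Metric Elicitation with Integer Confusion Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a performance metric be elicited if every confusion matrix shown to the oracle consists of whole numbers summing to $n$? We answer this question for linear metrics on $k$ classes, which have $q=k^2-k$ costs. For fixed $k$, the best error is $\Theta(1/n)$ for the worst metric but $\Theta(n^{-q})$ for a typical one. One algorithm attains both rates with the optimal order of queries. When all $M$ confusion matrices of a balanced sample may be shown, the best error for a typical metric is $M^{-\Theta(1)}$, with absolute constants in the exponent. In particular, one example per class suffices for error $k^{-\Theta(k)}$. This accuracy has a computational price. Error $n^{-d}$ corresponds, through reductions in both directions, to worst-case lattice approximation in dimension $\Theta(d)$. Under a standard lattice assumption, there are therefore accuracies that polynomially many comparisons attain and no polynomial-time procedure does.

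## 1 Introduction

*What is lost when a practitioner is shown counts instead of probabilities?* Metric Elicitation (ME) recovers a user's performance metric from pairwise comparisons of classifiers [1, 2]. Its algorithms search over a continuum of confusion matrices. A deterministic classifier evaluated on a test set, however, produces an integer matrix. Users are also shown integers: the study in Hiranandani's thesis [1, Chapter 8] presents every matrix out of 100 samples. It reports that this can make comparisons degenerate, and its guideline G2 recommends a larger total.

The obvious analysis treats rounding as feedback noise of order $1/n$. Theorem 4.2 of [1] then gives error $O(n^{-1/2})$ for fixed $k$, and no argument of this kind can do better than $1/n$. But rounding is under the elicitor's control. A count rounded in one cell can be offset by moving a few examples in other cells, so that the changes nearly cancel under the current estimate of the metric. A better estimate permits better cancellation, which in turn improves the estimate.

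Our contributions are as follows.

- **Optimal rates.** For fixed $k$, we obtain error $O(1/n)$ for every metric and $O(n^{-q})$ for a typical metric, with matching lower bounds (Theorem 1, Proposition 1).
- **Few examples per class.** When all confusion matrices of a balanced sample are available, the number of recoverable digits per cost is proportional to the logarithm of the number of matrices. This holds down to one example per class (Theorem 2).
- **A computational threshold.** Polynomial time suffices for an error exponent that is logarithmic in the number of examples per class. A slightly larger exponent would improve the known algorithms for worst-case lattice problems (Theorems 3 and 4, Corollary 1).

All proofs are in the appendices.

**Notation.** The off-diagonal cells are indexed by $0,1,\dots,p$, where $p=q-1$, and $e_j$ is the $j$-th basis vector. For $u\in\mathbb R^q$, we write $u'=(u_1,\dots,u_p)$.

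## 2 Background

### 2.1 Integer Confusion Matrices

Once the class sizes are fixed, a confusion matrix is determined by its off-diagonal entries. An *out-of-$n$ display* is a set $\mathcal Z$ of vectors in $\mathbb Z_{\ge0}^q$, each with sum at most $n$. These are the matrices we may show. We write $M=|\mathcal Z|$.

**Definition 1 (Reach).** A display has reach $B$ if every $u\in\mathbb Z^q$ with $\|u\|_1\le B$ is a difference of two of its members.

**Example 1 (Feasible display).** Suppose the set $\mathcal C$ of feasible population confusions contains a ball of radius $\lambda$, as in [1, Assumption 4.2]. Then $\mathbb Z^q\cap n\mathcal C$ has reach $\lfloor\lambda n-\sqrt q/2\rfloor$. To see this, compare $z+u$ with the integer point $z$ nearest to the center of the scaled ball.

**Example 2 (Full display).** Take $n_0$ examples from each class, all with distinct features, so that $n=kn_0$. Deterministic classifiers realize all
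$$M=\binom{n_0+k-1}{k-1}^{k}$$
nonnegative integer matrices with row sums $n_0$. Comparing the positive and negative parts of $u$ gives reach $n_0$.

In both examples, $B=\Theta(n)$ when $k$ and $\lambda$ are fixed.

### 2.2 Metric Elicitation: Problem Setup

The oracle assigns cost $\langle a,z\rangle/n$ to the matrix $z$. Metrics are scale invariant, so we take the costliest cell to be cell $0$ and set $a_0=1$ and $a'\in[0,1]^p$. We assume this cell is known. Without noise, $q-1$ comparisons find it.

**Definition 2 (Oracle Query).** A query is a vector $u\in\mathcal Z-\mathcal Z$. The oracle returns the sign of $\langle u,a\rangle$ if $|\langle u,a\rangle|>n\epsilon_\Omega$, and either sign otherwise. It is *exact* if $\epsilon_\Omega=0$.

This is the noise model of [1]. Every query satisfies $\|u\|_\infty\le n$ and $\|u\|_1\le2n$. The *error* of an estimate $\hat a$ is $\|\hat a-a\|_\infty$.

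A *random metric* has $a'$ uniform on $[0,1]^p$. It arises by drawing $q$ independent uniform costs and dividing by the largest. Statements about typical metrics refer to this distribution.

### 2.3 Lattice Problems

In $\mathrm{SIVP}_\gamma$, we are given a $d$-dimensional lattice and must find $d$ linearly independent lattice vectors whose maximum length is within a factor $\gamma$ of optimal. The LLL algorithm achieves $\gamma=2^{(d-1)/2}$ in polynomial time [3]. All known polynomial-time algorithms have $\gamma\ge2^{d^{1-o(1)}}$.

In $\mathrm{SIS}(d,m,Q,L)$, we are given a uniformly random $d\times m$ matrix modulo $Q$. We must find a nonzero integer vector of Euclidean length at most $L$ in its kernel modulo $Q$.

**Fact 1** ([4, 5]; see [6, Theorem 4.1.2]). Let $m=\mathrm{poly}(d)$, and let $Q\ge L\cdot\mathrm{poly}(d)$ be sufficiently large. A polynomial-time algorithm that solves $\mathrm{SIS}(d,m,Q,L)$ with non-negligible probability gives a randomized polynomial-time algorithm for $\mathrm{SIVP}_\gamma$ on every $d$-dimensional lattice, with $\gamma=L\cdot\mathrm{poly}(d)$.

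## 3 Geometry of the Query Space

We first record the limits that apply to every procedure.

**Proposition 1.** Consider any procedure, possibly randomized, that uses an out-of-$n$ display.

1. Its worst-case expected error is at least $1/(2n)$, even with an exact oracle and unlimited queries.
2. For a random metric, it has error at most $\epsilon$ with probability at most $2\epsilon\min\{(2n+1)^q,M^2\}$.
3. If it makes at most $T$ queries, this probability is at most $2^T(2\epsilon)^p$.
4. If $\epsilon_\Omega>0$, some admissible oracle makes this probability at most $2\epsilon(1/\epsilon_\Omega+2)$.

Our upper bounds depend on how finely small integer changes can adjust the cost.

**Definition 3 (Gap).** For an integer $K\ge1$, let
$$G_K(a)=\sup_{t\in\mathbb R}\ \min\big\{|\langle w,a\rangle-t| : w\in\mathbb Z^q,\ \|w'\|_1\le K\big\}.$$

The coordinate $w_0$ is unrestricted, so $G_K(a)\le1/2$. For two metrics $a$ and $\hat a$,
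$$G_K(\hat a)\le G_K(a)+K\|\hat a-a\|_\infty. \tag{1}$$

For $N\ge2$, the hyperplanes $\langle u,a\rangle=0$ with $u\in\mathbb Z^q$, $u'\ne0$ and $\|u\|_1\le N$ divide the cube of metrics into closed polytopes. We call these *$N$-cells*. All metrics in one $N$-cell can give identical answers on an out-of-$(N/2)$ display. Hence no procedure on that display can guarantee an error below half the cell's diameter throughout the cell.

**Proposition 2.**

1. For a random metric and any $x>0$,
$$\Pr[G_K(a)>x]\le \frac1x\binom{\lfloor K/2\rfloor+p}{p}^{-1}.$$
2. If $a$ lies in an $N$-cell of $\ell_\infty$-diameter $\rho$ and $K\ge qN/2$, then $G_K(a)\le K\rho$.

## 4 Metric Elicitation

### 4.1 Many Examples per Class

To decide whether $a_j>\hat a_j$, we would like to trade $8K$ errors in cell $j$ against $8K\hat a_j$ errors in cell $0$. The latter number need not be an integer. Algorithm 1 replaces it by an integer vector of nearly the same estimated cost. The trade is large compared with the correction, so our uncertainty about the correction does not mask the answer.

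**Algorithm 1: Elicitation with Compensated Rounding**

1. **Input:** tolerance $\epsilon\in(0,1/2]$ and reach $B\ge18$.
2. **Initialize:** $K=\lfloor B/18\rfloor$, $\hat a=(1,\frac12,\dots,\frac12)$ and $r=\frac12$.
3. **While** $r>\epsilon$:
   - (a) For each $j\in\{1,\dots,p\}$, find $w^j\in\mathbb Z^q$ with
   $$\|(w^j)'\|_1\le K,\qquad |\langle w^j,\hat a\rangle-8K\hat a_j|\le\min\{\tfrac12,\,2Kr\}. \tag{2}$$
   If this fails for some $j$, go to step 4.
   - (b) For each $j$, query $u^j=8Ke_j-w^j$, and let $s_j\in\{-1,1\}$ be the answer.
   - (c) Set $\hat a_j\leftarrow\hat a_j+s_jr/4$ for all $j$, and then $r\leftarrow3r/4$.
4. **Output:** $\hat a$ and $r$.

### 4.2 Few Examples per Class

With one example per class, no cell can change by more than one, so Algorithm 1 does not apply. We instead use a center-of-gravity method whose queries may involve all rows.

Let $P$ be the polytope of metrics consistent with the answers so far, and let $\hat a$ be its centroid. Let $\mathrm{sd}(u)$ be the standard deviation of $\langle u,a\rangle$ for $a$ uniform in $P$.

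**Algorithm 2: Elicitation with Balanced Queries**

1. **Input:** threshold $\beta>0$ and query limit $T$.
2. **Initialize:** $P=\{1\}\times[0,1]^p$.
3. **While** fewer than $T$ queries have been made and some $u\in\mathcal Z-\mathcal Z$ satisfies
$$\mathrm{sd}(u)>\max\{\beta,\ 10|\langle u,\hat a\rangle|\},$$
query the first such $u$ in a fixed order, and update $P$.
4. **Output:** $\hat a$.

Each query removes a constant fraction of $P$. The difficulty is to show that integer queries of this kind exist until $P$ is small in every direction. We argue by contraposition. If none exists, the integer queries have densely spaced costs under $\hat a$. One can then copy and double a cost using disjoint sets of rows, and this forces every coordinate to have small variance.

## 5 Guarantees

### 5.1 Accuracy and Query Complexity

**Theorem 1.** Suppose $\epsilon\ge n\epsilon_\Omega/K$. For every metric, Algorithm 1 makes $O(q\log(1/\epsilon))$ queries, and its output satisfies
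$$\|\hat a-a\|_\infty\le r\le\max\{\epsilon,\ G_K(a)/K\}.$$
In particular:

1. For every metric, $r\le\max\{\epsilon,1/(2K)\}$.
2. For a random metric, with probability at least $1-\delta$,
$$r\le\max\left\{\epsilon,\ \frac1{\delta K}\binom{\lfloor K/2\rfloor+p}{p}^{-1}\right\}.$$
3. If $a$ lies in an $N$-cell of diameter $\rho$ and $K\ge qN/2$, then $r\le\max\{\epsilon,\rho\}$.

Fix $k$ and let $B=\Theta(n)$. Together with Proposition 1, the theorem shows that the optimal error is
$$\Theta(n^{-1}+\epsilon_\Omega)\ \text{ in the worst case},\qquad \Theta(n^{-q}+\epsilon_\Omega)\ \text{ for a random metric},$$
where the second rate is for success probability $0.9$. Thus, for three classes, integrality costs a typical user $n^{-6}$ rather than $n^{-1}$.

Part 3 uses no distribution on metrics. With a constant factor more examples, Algorithm 1 matches, metric by metric and up to a factor of two, what unlimited queries could certify.

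**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Consider the full display with any $k\ge2$ and $n_0\ge1$ such that $n\ge C$, and an exact oracle. For every $\epsilon\in[M^{-c},1/2]$, a random metric can be elicited to error $\epsilon$, with probability at least $0.9$, using at most $Cq\log(n/\epsilon)$ queries.

By Proposition 1, the best error is therefore $M^{-\Theta(1)}$, and the number of queries has optimal order whenever $\epsilon\le1/n$. For $n_0=1$, we have $M=k^k$. All $k^2-k$ costs can then be recovered to $\Theta(k\log k)$ digits by comparing labelings of the same $k$ examples.

### 5.2 Running Time

Step 3(a) of Algorithm 1 is an integer program. Restricting the correction to $d$ cells, in addition to cell $0$, trades accuracy for time.

**Theorem 3.** Let $1\le d\le p$ and $\epsilon\ge n\epsilon_\Omega/K$. Given a solver for $\mathrm{SIVP}_\gamma$ in dimension $d+1$, Algorithm 1 has an implementation that runs in time $\mathrm{poly}(q,\log B,\log(1/\epsilon))$. For a random metric, with probability at least $1-\delta$, its error is at most
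$$\max\Big\{\epsilon,\ \delta^{-1}\big(1152\,d^3\gamma/B\big)^{d+1}\Big\}.$$

For fixed $k$, LLL with $d=p$ attains the optimal rate $n^{-q}$ in polynomial time. For arbitrary $k$, take $d=\min\{p,\lfloor\log_2B\rfloor\}$, so that $\gamma\le\sqrt B$. With an exact oracle and $B$ above an absolute constant, this gives error
$$B^{-\min\{q,\ \log_2B\}/3} \tag{3}$$
with probability $0.9$. The next result is a converse that applies to every procedure.

**Theorem 4.** Let $Q$ be prime and $d\ge1$. Suppose a procedure uses an out-of-$n$ display and an exact oracle, and runs in time $T$. Suppose it elicits a random metric to error $Q^{-d}/16$ with probability at least $1/2$. Then $\mathrm{SIS}(d,p+d,Q,5n\sqrt d)$ can be solved with probability at least $1/16$ in time $T\cdot\mathrm{poly}(q,d,\log n,\log Q)$.

**Corollary 1.** Fix $\eta>0$. Consider procedures for the full display, with an exact oracle, that run in time $\mathrm{poly}(k,\log n)$ and succeed on a random metric with probability at least $1/2$.

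1. If such a procedure attains (3), with $B=n_0$ and with $\log_2B$ replaced by $(\log_2B)^{1+\eta}$, then SIVP can be approximated within $2^{O(d^{1/(1+\eta)})}$ in randomized polynomial time.
2. If such a procedure attains error $\exp(-k^\eta)$ with one example per class, then SIVP can be approximated within $\mathrm{poly}(d)$ in randomized polynomial time.

For $\eta\le1$ and large $k$, Theorem 2 attains the accuracy in part 2 with $O(k^{2+\eta})$ comparisons. The obstacle is computing which comparisons to ask.

## 6 Related Work

Linear ME with continuous queries was developed in [1, 2]. Ge et al. [7] learn linear utilities with logarithmically many comparisons per dimension when queries can be synthesized. Zilberstein et al. [8] study linear elicitation with bounded response errors and give a packing bound like part 3 of Proposition 1. Lopes de Souza et al. [9] question the practicality of showing users arbitrary abstract matrices. To our knowledge, the accuracy and computational cost of ME on integer matrices have not been determined before.

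For $k=2$, our problem is a search among fractions of bounded denominator [10], and the contrast between $1/n$ and $1/n^2$ reflects the classical spacing of Farey fractions. In higher dimension, it resembles learning threshold functions on a grid from membership queries [11].

The closest general result is due to Kane, Lovett and Moran [12]. For a set $H$ of integer vectors of $\ell_1$-norm at most $N$, they determine the signs of all $\langle u,a\rangle$, $u\in H$, with $O(q\log(qN)\log|H|)$ exact queries. They also query differences of members of $H$, which a given display need not permit. Their result does not bound the diameter of the resulting cell, which is the error in our setting.

Several of our tools are borrowed. The second-moment argument in Proposition 2 is the leftover-hash argument for subset sums [13]. Algorithm 2 is a center-of-gravity method (see [14]), and its analysis uses the doubling idea of Hyers [15]. Theorem 3 uses Babai's rounding [16]. Near-cancelling sums were connected to worst-case lattice problems in [17, 18, 19], and the encoding in Theorem 4 follows that approach. Our addition there is to show that an accurate elicitation procedure must pose such a sum as one of its queries.

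## 7 Concluding Remarks

For a typical linear metric, integer confusion matrices permit accuracy far below the rounding scale with no increase in the order of the query complexity. For many classes, computation becomes the obstacle well before the display does.

The results have limitations. The improvement over $1/n$ requires $\epsilon_\Omega\ll1/n$, so it matters for small samples, precise users and machine oracles. Our constants are not optimized, and those in Theorem 2 are very large. We also leave open the best polynomial-time accuracy with one example per class, and the corresponding rates for nonlinear metrics.

## Appendix A: Proofs of Section 3

### A.1 Proof of Proposition 1

We may condition on the procedure's random bits and let the oracle answer ties with $+1$.

*Part 1.* Let $a=(1,x,1,\dots,1)$ with $0<x<1/n$. Then $\langle u,a\rangle$ is an integer independent of $x$, plus $u_1x$, and $|u_1x|<1$. Its sign does not depend on $x$. The output therefore has the same distribution throughout an interval of length $1/n$, which gives the bound.

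*Part 2.* Let $D=|\mathcal Z-\mathcal Z|\le\min\{(2n+1)^q,M^2\}$, and fix all costs except $a_1$. Each nonzero pair $\pm u$ changes its answer at no more than one value of $a_1$. These values divide $[0,1]$ into at most $D$ intervals, and the output is constant on each. Within each interval, the procedure succeeds on a set of length at most $2\epsilon$.

*Part 3.* There are at most $2^T$ outputs. Each is accurate on a set of volume at most $(2\epsilon)^p$.

*Part 4.* Let the oracle answer as if $a_1$ were rounded to the nearest multiple of $\epsilon_\Omega$. This changes $\langle u,a\rangle$ by at most $n\epsilon_\Omega/2$, so the answers are admissible. Now argue as in part 2, with at most $1/\epsilon_\Omega+2$ intervals. ∎

### A.2 Proof of Proposition 2

*Part 1.* We may assume $x<1/2$. Let $V$ be the set of $v\in\mathbb Z_{\ge0}^p$ with $\|v\|_1\le\lfloor K/2\rfloor$. Then $|V|=\binom{\lfloor K/2\rfloor+p}{p}$.

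On the circle $\mathbb R/\mathbb Z$, let $I_v$ be the arc of length $x$ centered at $\langle v,a'\rangle$. Put
$$A=\bigcup_{v\in V}I_v,\qquad f=\frac1{x|V|}\sum_{v\in V}\mathbf 1_{I_v}.$$
For $v\ne\tilde v$, the number $\langle v-\tilde v,a'\rangle$ is uniform modulo $1$, so $\mathbb E|I_v\cap I_{\tilde v}|=x^2$. Hence
$$\mathbb E\int f^2\le1+\frac1{x|V|}.$$
Since $\int f=1$, the Cauchy–Schwarz inequality gives $\int f^2\ge1/|A|\ge1$. Applying Markov's inequality to $\int f^2-1$ shows that $|A|\le1/2$ with probability at most $1/(x|V|)$.

If $|A|>1/2$, then $A$ meets $A+t$ for every $t$. Thus $t$ is within $x$ of some $\langle v-\tilde v,a'\rangle$ modulo $1$. Since $\|v-\tilde v\|_1\le K$, we have $G_K(a)\le x$.

*Part 2.* Every facet of the cell has an integer normal $u$ with $\|u\|_1\le N$. This includes the faces of the cube, whose normals are $e_j$ and $e_j-e_0$. Comparing $a$ with a point of the facet gives $|\langle u,a\rangle|\le N\rho$.

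These normals span $\mathbb R^q$. Otherwise, some $x\ne0$ would be orthogonal to all of them. If $x_0=0$, the cell would contain a line. If $x_0\ne0$, all facet hyperplanes would pass through $x/x_0$, so the cell would be a cone. Both contradict boundedness.

Choose a basis $u^1,\dots,u^q$ among the normals. Given $t$, write $te_0=\sum_i\alpha_iu^i$, and round each $\alpha_i$ to the nearest integer. The resulting integer vector $w$ satisfies
$$\|w'\|_1\le qN/2\le K,\qquad |\langle w,a\rangle-t|\le qN\rho/2\le K\rho. \qquad ∎$$

## Appendix B: Proofs of Section 5

### B.1 Proof of Theorem 1

Each $\hat a_j$ moves by less than $\frac18\sum_{i\ge0}(3/4)^i=\frac12$ in total, so it stays in $[0,1]$. By (2), $|w_0^j|\le9K+\frac12$, and hence $|w_0^j|\le9K$. Thus $\|u^j\|_1\le18K\le B$, and every query is allowed.

We show by induction that $\|a-\hat a\|_\infty\le r$. This holds initially. Within a round,
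$$\big|\langle u^j,a\rangle-8K(a_j-\hat a_j)\big|
\le|8K\hat a_j-\langle w^j,\hat a\rangle|+|\langle w^j,a-\hat a\rangle|\le3Kr.$$
If $s_j=1$, then $\langle u^j,a\rangle\ge-n\epsilon_\Omega\ge-Kr$. It follows that $a_j\in[\hat a_j-r/2,\ \hat a_j+r]$. This interval has center $\hat a_j+r/4$ and radius $3r/4$. The case $s_j=-1$ is symmetric.

There are $O(\log(1/\epsilon))$ rounds of $p$ queries each. Suppose step 3(a) fails. Since $G_K(\hat a)\le1/2$, we must have $G_K(\hat a)>2Kr$. Then (1) gives $r<G_K(a)/K$. This proves the main bound. Parts 1–3 follow from $G_K(a)\le1/2$ and Proposition 2. ∎

### B.2 Proof of Theorem 2

We use the following standard facts [20, Section 5]. A nonconstant linear function of a uniform point in a convex body has a log-concave density. This density is at most the reciprocal of the standard deviation. Each side of the mean has probability at least $1/e$.

**Lemma 1.** For every $H\ge1$, there is an integer $m=m(H)$ with the following property. Let $A_1,\dots,A_m\subset\mathbb R$ be compact sets, each of measure at least $L/H$ and each contained in an interval of length $L$. Then
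$$\sum_{i=1}^m(A_i-A_i)\supseteq[-L,L].$$

*Proof.* Rescale and translate so that $L=1$ and $A_i\subseteq[0,1]$. Let $f_i\le H$ be the uniform density on $A_i$. Then $\varphi_i=|\hat f_i|^2$ is the characteristic function of the difference of two independent samples from $f_i$. We have $\varphi_i(\xi)\ge1-\xi^2/2$, and Plancherel's identity gives $\int\varphi_i\le2\pi H$.

Let $|\xi|\ge1$ and $\alpha=1/(10H)$. For any phase $\psi$, the set of $x\in[0,1]$ with $\xi x-\psi$ within $\alpha$ of $2\pi\mathbb Z$ has measure at most
$$\Big(\frac{|\xi|}{2\pi}+2\Big)\frac{2\alpha}{|\xi|}\le5\alpha.$$
Its $f_i$-mass is therefore at most $1/2$. Choose $\psi$ so that $|\hat f_i(\xi)|=\int f_i(x)\cos(\xi x-\psi)\,dx$. This gives
$$\varphi_i(\xi)\le\theta:=\frac{1+\cos\alpha}{2}<1.$$

The sum of the $m$ independent differences has the continuous density
$$F(x)=\frac1{2\pi}\int\cos(\xi x)\prod_{i=1}^m\varphi_i(\xi)\,d\xi.$$
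For $|x|\le1$, the cosine is at least $1/2$ on $|\xi|\le1$. The product is nonnegative everywhere and at least $1/2$ on $|\xi|\le1/\sqrt m$. Hence
$$2\pi F(x)\ge\frac1{2\sqrt m}-2\pi H\theta^{m-1}.$$
This is positive when $m$ is large in terms of $H$. The support of $F$ lies in the compact sumset, which proves the lemma. ∎

**Lemma 2.** Let $k\ge3$, and fix $\ell$ rows that do not contain cell $0$. Suppose $\ell n_0e^{-\ell/32}\le1$. There are a set $V\subseteq\mathcal Z$ supported on these rows and a number $\sigma\in[1,\ell n_0]$, depending only on $k,\ell,n_0$, such that
$$|V|\ge\max\{2^\ell,\ M^{\ell/(15k)}\}.$$
Moreover, for independent uniform $v,\tilde v\in V$ and a random metric,
$$\mathbb E\langle v-\tilde v,a\rangle^2\le\sigma^2,\qquad
\Pr\big[|\langle v-\tilde v,a\rangle|\le x\big]\le\frac{47x}{\sigma}+\frac1{|V|}\quad(x>0). \tag{4}$$

*Proof.* Put
$$t=\min\Big\{n_0,\Big\lfloor\frac{k-1}2\Big\rfloor\Big\},\qquad s=\Big\lfloor\frac{k-1}t\Big\rfloor\ge2,\qquad b=\Big\lfloor\frac{n_0}t\Big\rfloor\ge1.$$
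In each chosen row, take $t$ disjoint blocks of $s$ off-diagonal cells. Let $V$ consist of the vectors that vanish outside the blocks and have exactly one nonzero entry in each block, with value in $\{1,\dots,b\}$. There are $D=\ell t$ blocks, so $|V|=(sb)^D\ge2^\ell$. Set $\sigma=b\sqrt D\le\ell n_0$.

Let $y\le z$ be the numbers $n_0$ and $k-1$ in increasing order. Then $y/3\le t\le y$ and $sb\ge\max\{2,z/(2y)\}$. Therefore
$$\binom{y+z}{y}\le(2ez/y)^y\le(4e\,sb)^y\le(sb)^{5y}\le(sb)^{15t}.$$
This proves the second bound on $|V|$.

Given $a$, the blocks contribute independent mean-zero terms to $\langle v-\tilde v,a\rangle$, each of size at most $b$. This proves the first bound in (4).

In each block, with probability at least $1/4$, the two vectors use different cells and the entry of $v$ is at least $b/2$. By Hoeffding's inequality, $\|v-\tilde v\|_2^2\ge\sigma^2/32$ except with probability $e^{-D/32}\le1/\sigma$. For fixed $v\ne\tilde v$, the density of $\langle v-\tilde v,a\rangle$ is at most $\sqrt{12}/\|v-\tilde v\|_2\le\sqrt{12}$. The probability in (4) is thus at most
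$$\frac{2\sqrt{12}(\sqrt{32}+1)\,x}{\sigma}+\frac1{|V|}\le\frac{47x}\sigma+\frac1{|V|}. \qquad ∎$$

We now prove the theorem.

**The case $n_0>k^3$.** Here $n_0$ is large because $n\ge C$. Use Algorithm 1 with $B=n_0$ and $\delta=0.1$. We have $K\ge10$, $\lfloor K/2\rfloor\ge n_0/40$ and $p<n_0^{2/3}$. Thus
$$\binom{\lfloor K/2\rfloor+p}{p}\ge\big(n_0^{1/3}/40\big)^p\ge n_0^{q/8}\ge M^{1/16},$$
where the last step uses $M\le(n_0+1)^q\le n_0^{2q}$. Theorem 1 gives the result.

**The case $n_0\le k^3$.** Here $k\ge C^{1/4}$ is large. Let $m=m(10^8)$ be the absolute constant from Lemma 1. Choose $6m$ disjoint *groups* of $\ell=\lfloor(k-1)/(6m)\rfloor$ rows each, avoiding the row of cell $0$. For large $k$, Lemma 2 applies to every group, with the same $\sigma$ and $|V|$.

Run Algorithm 2 with
$$\beta=\frac{\epsilon}{1000\,m\sqrt p},\qquad T=\lceil C_1q\log(n/\beta)\rceil,$$
where $C_1$ is a large absolute constant. Since $q\le n^2$, we have $T=O(q\log(n/\epsilon))$.

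For large $k$, we have $1000m\sqrt p\,\sigma\le1000mk^5\le\sqrt{|V|}$ and $|V|\ge M^{1/(180m)}$. Taking $c\le1/(360m)$ therefore ensures
$$\sigma/|V|\le\beta\le1\le\sigma. \tag{5}$$
Given the answers, the metric is uniform in $P$. This also holds at termination, since the algorithm is deterministic.

*Step 1: The query limit is unlikely to be reached.* Each query has mean within a tenth of a standard deviation of zero. Each answer thus has conditional probability at least $1/e-1/10>1/4$. After $T$ queries, $P$ would have volume at most $(3/4)^T$.

Each queried value $\langle u,a\rangle$ has conditional density at most $1/\beta$. With probability at least $0.98$, all queried values therefore exceed $\beta/(100T)$ in absolute value. On this event, $P$ contains every metric within $\beta/(200nT)$ of $a$, so its volume is at least $(\beta/(200nT))^p$. For large $C_1$, this exceeds $(3/4)^T$.

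Hence, with probability at least $0.98$, the algorithm stops with
$$\mathrm{sd}(u)\le\max\{\beta,\ 10|\langle u,\hat a\rangle|\}\qquad\text{for all }u\in\mathcal Z-\mathcal Z. \tag{6}$$

*Step 2: Many groups remain well spread.* Call a group *good* if, for $a$ uniform in the final $P$ and $v,\tilde v$ uniform in the group's set $V$,
$$\mathbb E\langle v-\tilde v,a\rangle^2\le200\sigma^2,\qquad
\Pr\big[|\langle v-\tilde v,a\rangle|\le21\beta\big]\le2\cdot10^5\,\beta/\sigma. \tag{7}$$
Averaging over the final $P$ recovers the prior. By (4), (5) and Markov's inequality, each group fails to be good with probability at most $1/100$. Another application of Markov's inequality shows that at least $3m$ groups are good with probability at least $0.98$.

From now on, fix a final $P$ for which this holds together with (6).

*Step 3: The estimated costs are densely spaced.* Fix a good group. If $|\langle v-\tilde v,\hat a\rangle|\le\beta$, then (6) gives $\mathrm{sd}(v-\tilde v)\le10\beta$. By Chebyshev's inequality, $|\langle v-\tilde v,a\rangle|\le21\beta$ with probability at least $3/4$. By (7), such pairs form a fraction at most $3\cdot10^5\beta/\sigma$ of all pairs.

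By Jensen's inequality and (7), the variance of $\langle v,\hat a\rangle$ over $v\in V$ is at most $100\sigma^2$. At least half of these values therefore lie in an interval of length $40\sigma$. Partition the line into intervals of length $\beta$, and suppose that these values occupy $J$ of them. The Cauchy–Schwarz inequality gives
$$\frac1{4J}\le3\cdot10^5\,\frac\beta\sigma.$$
Let $A$ be the closure of the union of the occupied intervals. It lies in an interval of length $L=42\sigma\ge1$ and has measure $J\beta\ge L/10^8$. Every point of $A$ is within $\beta$ of some $\langle v,\hat a\rangle$.

Divide $3m$ good groups into three *teams* of $m$ groups, and put $\omega=2m\beta$. For team $i$, consider the vectors obtained by summing one difference $v-\tilde v$ from each of its groups. Let $W_i$ contain those vectors $w$ for which $\langle w,\hat a\rangle\in[-\omega,1+\omega]$. Lemma 1 shows that
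$$\text{for every }x\in[0,1],\text{ some }w\in W_i\text{ satisfies }|\langle w,\hat a\rangle-x|\le\omega. \tag{8}$$

*Step 4: Doubling.* In the full display, a signed sum of queries supported on disjoint sets of rows is again a query. Also, $\mathrm{sd}$ is a seminorm and $\mathrm{sd}(e_0)=0$.

Let $S$ be the maximum of $\mathrm{sd}(w)$ over $W_1\cup W_2\cup W_3$. By symmetry, suppose it is attained at $w^1\in W_1$. Choose $x\in[0,1]$ within $\omega$ of $\langle w^1,\hat a\rangle$, and choose $z\in\{0,1\}$ with $2x-z\in[0,1]$. By (8), there are $w^2\in W_2$ and $w^3\in W_3$ whose estimated costs are within $\omega$ of $x$ and $2x-z$, respectively.

The vectors
$$u=w^1-w^2,\qquad \tilde u=w^1+w^2-w^3-ze_0$$
are queries. Their estimated costs have absolute values at most $2\omega$ and $3\omega$. Since $2w^1=u+\tilde u+w^3+ze_0$, inequality (6) gives
$$2S\le20\omega+30\omega+S.$$
Thus $S\le50\omega$.

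For any cell $j$, choose a team that does not contain its row. By (8), this team has a vector $w$ with $|\langle e_j-w,\hat a\rangle|\le\omega$. Since $e_j-w$ is a query,
$$\mathrm{sd}(e_j)\le10\omega+S\le120m\beta.$$
By Chebyshev's inequality and a union bound, the conditional probability of error above $\epsilon$ is at most $p(120m\beta/\epsilon)^2<0.02$. The total failure probability is at most $0.06$. ∎

### B.3 Proof of Theorem 3

Put $h=\lfloor K/(8d^2\gamma)\rfloor$. If $h=0$, the stated bound exceeds $1$, so assume $h\ge1$. Let $g$ be the gap $G_h$ of the truncated metric $(1,a_1,\dots,a_d)$.

In step 3(a), run the SIVP solver on the lattice
$$\Lambda=\Big\{\Big(w_1,\dots,w_d,\ \frac1r\sum_{i=0}^dw_i\hat a_i\Big):w\in\mathbb Z^{d+1}\Big\}.$$
Express the target $(0,\dots,0,8K\hat a_j/r)$ in the returned vectors and round the coefficients. This gives an integer vector $w$. Adjust $w_0$ to minimize $|\langle w,\hat a\rangle-8K\hat a_j|$, and stop if (2) fails. All numbers have polynomial bit length. The invariant $\|a-\hat a\|_\infty\le r$ is unaffected.

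We claim that (2) holds whenever $r\ge g/h$. In that case, (1) shows that the truncated $\hat a$ has gap at most $2hr$. Given any point of $\mathbb R^{d+1}$, round its first $d$ coordinates. Then add a correction with $\|w'\|_1\le h$ that brings the last coordinate within $2h$ of its target. The covering radius of $\Lambda$ is therefore at most
$$\sqrt d/2+3h\le4h\sqrt d.$$

The last successive minimum of a lattice is at most twice its covering radius [21, Chapter 7]. The returned vectors thus have length at most $8\gamma h\sqrt d$. The Euclidean rounding error is at most
$$\tfrac12(d+1)\cdot8\gamma h\sqrt d\le8d^{3/2}\gamma h\le K/\sqrt d.$$
Hence $\|w'\|_1\le K$ and $|\langle w,\hat a\rangle-8K\hat a_j|\le Kr$. After $w_0$ is adjusted, the latter quantity is also at most $1/2$. This proves the claim.

The final error is therefore at most $\max\{\epsilon,g/h\}$. By Proposition 2, with probability at least $1-\delta$,
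$$\frac gh\le\frac1{\delta h}\binom{\lfloor h/2\rfloor+d}{d}^{-1}\le\frac1\delta\Big(\frac{2d}h\Big)^{d+1}.$$
Finally, $h\ge K/(16d^2\gamma)$ and $K\ge B/36$. ∎

### B.4 Proof of Theorem 4

Put $x=Q^{-d}$ and $N=2n$. Call a query a *near tie* if $u'\ne0$ and $|\langle u,a\rangle|\le Nx$.

*An accurate procedure poses a near tie.* Fix its random bits and all costs except $a_1$. If a run has no near tie, changing $a_1$ by at most $x$ changes no answer. Divide $[0,1]$ into $Q^d$ intervals of length $x$. Within each interval, all runs without a near tie have the same output. Those that succeed therefore occupy length at most $x/8$.

Thus success without a near tie has probability at most $1/8$. A near tie occurs with probability at least $3/8$.

*Encoding the instance.* The last $d$ columns of the SIS matrix are invertible modulo $Q$ with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. In that case, row operations put the matrix in the form $[A\mid I]$ without changing its kernel. Here $A$ is uniform in $\{0,\dots,Q-1\}^{d\times p}$.

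For the analysis, let $\xi_1,\dots,\xi_p$ be independent and uniform in $[0,1]$, and set
$$a_j=Q^{-d}\Big(\xi_j+\sum_{i=1}^dA_{ij}Q^{i-1}\Big).$$
This is a random metric. For a query $u$, the reduction computes the integers
$$S_i=\sum_{j=1}^pA_{ij}u_j,\qquad y=Q^du_0+\sum_{i=1}^dS_iQ^{i-1}.$$
They satisfy $|Q^d\langle u,a\rangle-y|\le N$.

Run the procedure and answer each query with the sign of $y$. Stop at the first query with $u'\ne0$ and $|y|\le2N$. All earlier answers are correct for $a$, and every near tie satisfies this stopping condition. The simulation therefore finds such a query with probability at least $3/8$.

*Decoding.* Put $c_0=-y$, and define $c_i=(c_{i-1}+S_i)/Q$ for $1\le i\le d$. These are integers, because
$$c_0+\sum_{i=1}^dS_iQ^{i-1}\equiv0\pmod{Q^d}.$$
Since $|S_i|\le N(Q-1)$, induction gives $|c_i|\le2N$. Moreover, $S_i+c_{i-1}\equiv0\pmod Q$ for every $i$.

Thus $(u',c_0,\dots,c_{d-1})$ is a nonzero integer vector in the kernel of $[A\mid I]$ modulo $Q$. Its length is at most $N\sqrt{1+4d}\le5n\sqrt d$. The overall success probability is at least $\frac14\cdot\frac38>\frac1{16}$. ∎

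### B.5 Proof of Corollary 1

Let $d$ be a large lattice dimension. In both parts, we choose a prime $Q=n\cdot\mathrm{poly}(d)$ that is large enough for Fact 1 with $L=5n\sqrt d$.

*Part 1.* Take $k=d$ and $B=n_0=2^{\lceil(9d)^{1/(1+\eta)}\rceil}$. The assumed error is at most $B^{-3d}$. Since $Q\le B^2$ for large $d$, this is at most $Q^{-d}/16$. Theorem 4 and Fact 1 give the approximation factor $n\cdot\mathrm{poly}(d)=2^{O(d^{1/(1+\eta)})}$.

*Part 2.* Take $n=k=\lceil d^{2/\eta}\rceil$. Then $Q=\mathrm{poly}(d)$, and the assumed error is at most $e^{-d^2}\le Q^{-d}/16$ for large $d$. Theorem 4 and Fact 1 give a polynomial approximation factor.

In both parts, the number of SIS columns and the running time are polynomial in $d$. ∎

## References

[1] G. Hiranandani. *Classification Performance Metric Elicitation and its Applications.* PhD thesis, arXiv:2208.09142.

[2] G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Multiclass performance metric elicitation. NeurIPS, 2019.

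[3] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.

[4] M. Ajtai. Generating hard instances of lattice problems. STOC, 1996.

[5] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

[6] C. Peikert. A decade of lattice cryptography. *Found. Trends Theor. Comput. Sci.*, 2016.

[7] L. Ge, B. Juba, Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612.

[8] I. Zilberstein, I. Anagnostides, Z. W. Sollie, A. Kilic, T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620.

[9] V. F. Lopes de Souza, S. Destercke, A. Imoussaten. How much imprecision is enough imprecision in my classifier? A practical elicitation procedure. arXiv:2609.33352.

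[10] S. Kwek, K. Mehlhorn. Optimal search for rationals. *Inf. Process. Lett.*, 2003.

[11] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

[12] D. Kane, S. Lovett, S. Moran. Near-optimal linear decision trees for k-SUM and related problems. *J. ACM*, 2019.

[13] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.

[14] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[15] D. H. Hyers. On the stability of the linear functional equation. *PNAS*, 1941.

[16] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

[17] R. Hoberg, H. Ramadas, T. Rothvoss, X. Yang. Number balancing is as hard as Minkowski's theorem and shortest vector. IPCO, 2017.

[18] Z. Brakerski, N. Stephens-Davidowitz, V. Vaikuntanathan. On the hardness of average-case k-SUM. RANDOM, 2021.

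[19] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. STOC, 2025.

[20] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[21] D. Micciancio, S. Goldwasser. *Complexity of Lattice Problems.* Kluwer, 2002.
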